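\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for extragradient-cutting algorithms]{A short convergence proof for hybrid extragradient-cutting algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Hieu's theorems that the parallel and the cyclic hybrid
extragradient-cutting algorithms converge strongly to a common solution of finitely many pseudomonotone
equilibrium problems. The proof substitutes suitable points into two inequalities and needs only one weak
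cluster point of the iterates. It does not use the closedness or convexity of the solution set,
subdifferential calculus, or the Kadec--Klee property. The same argument covers both algorithms, as well as
much less regular orders of processing the problems.\\
\textbf{Keywords:} Equilibrium problem, extragradient method, hybrid method, strong convergence.\\
\textbf{MSC(2020):} Primary: 90C33; Secondary: 47J25, 65K10.
\end{abstract}
\maketitle

\section{\bf Introduction}\label{intro}
Throughout, $H$ is a real Hilbert space. Given a nonempty closed convex set $C\subset H$ and a bifunction
$f:H\times H\to\mathbb R$, the equilibrium problem asks for a point $u\in C$ with $f(u,w)\ge0$ for every
$w\in C$ \cite{BO}. It can be approached by solving two strongly convex programs per iteration \cite{FA,QMH},
in the manner of Korpelevich's extragradient method \cite{K}.

Consider $N$ such problems, with sets $K_i$ and bifunctions $f_i$. Their common solutions form the set
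\[
F=\bigcap_{i=1}^N EP(f_i),\qquad EP(f_i)=\{u\in K_i: f_i(u,w)\ge0\ \ \forall w\in K_i\}.
\]
For $f_i=0$, finding a point of $F$ is the convex feasibility problem. For $f_i(x,y)=\langle A_ix,y-x\rangle$
it is the system of variational inequalities studied by Censor, Gibali, Reich and Sabach \cite{CGRS}.
Hieu \cite{H} carried their parallel algorithm over to pseudomonotone bifunctions and introduced a cyclic
version. His main results \cite[Theorems 3.6 and 3.10]{H} say that both algorithms converge strongly to the
point $P_Fx_0$ of $F$ nearest to the starting point $x_0$.

The proof in \cite{H}, like that for the related methods in \cite{HMA}, shows that the iterates are bounded
and that their steps tend to zero. It has four further components.
\begin{itemize}
\item[(a)] The set $F$ is closed and convex \cite{BS}, so $P_Fx_0$ exists.
\item[(b)] An extragradient step does not increase the distance to any point of $F$ \cite{A,QMH}.
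\item[(c)] A separate computation with subgradients and normal cones puts every weak cluster point in $F$.
\item[(d)] All weak cluster points are identified with $P_Fx_0$, and weak convergence is upgraded to strong
convergence by the Kadec--Klee property.
\end{itemize}
The shortest route we know in the literature replaces the geometric part by the abstract form of Haugazeau's
method \cite{Hau,BC}; see \cite[Proposition 2.1]{ACS}, \cite[Theorem 4.7]{C} and, most recently,
\cite[Theorem 3.1]{M}. This removes none of the four components. The abstract principle takes the conclusions
of (a)--(c) as hypotheses, and (d) is the end of its proof.

In this paper we eliminate (a), obtain (b) and (c) from a single inequality, and replace (d) by one
substitution. The algorithms are built so that every $u\in F$ satisfies
\begin{equation}\label{eq:idea}
\|u-x_n\|^2\le\|u-x_0\|^2-\|x_n-x_0\|^2,
\end{equation}
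while $\|x_n-x_0\|$ increases to a limit $r$. It is therefore enough to find \emph{one} solution $p$ with
$\|p-x_0\|\le r$, since \eqref{eq:idea} with $u=p$ then gives $x_n\to p$ for the whole sequence. The existence
of $P_Fx_0$ comes out as a conclusion. Because we may choose the subsequence that produces $p$, the problems can
be processed in almost any order, and the cyclic algorithm needs no proof of its own.

Several ingredients are known, and we prove them so that the whole argument is on the page.
Lemma \ref{lem:three} is the three-point inequality (cf.\ \cite{CT}). Adding two copies of it follows the
analysis of two-step proximal methods in \cite{FA}, and keeping the test point free follows \cite{N}.
Weak limits are identified through lower bounds on $f(y_n,w)$ in, for instance, \cite{IOZ}.
Lemma \ref{lem:incl} and Step 1 of the proof of Theorem \ref{thm} are the usual arguments for hybrid methods
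\cite{Hau,SS,BC,H}. The closest relatives of our last step are \cite[Remark 2.2]{ACS}, where an iterate itself
is a solution, and the Cauchy sequence argument of \cite{BCW}. The latter also avoids the Kadec--Klee property,
but it relies on nested outer approximations, which the present algorithms do not have.

Section \ref{pre} contains the hypotheses and the three-point inequality. Section \ref{main} contains the
algorithm, the convergence proof and its consequences.

\section{\bf Preliminaries}\label{pre}
The hypotheses are those of \cite{H}. The sets $K_1,\dots,K_N\subset H$ are nonempty, closed and convex.
There are constants $c_1,c_2>0$ such that, for each $i$ and all $x,y,z\in H$:
\begin{itemize}
\item[(A1)] $f_i(x,y)\ge0$ implies $f_i(y,x)\le0$;
\item[(A2)] $f_i(x,z)\le f_i(x,y)+f_i(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$;
\item[(A3)] $f_i:H\times H\to\mathbb R$ is weakly continuous;
\item[(A4)] the function $f_i(x,\cdot)$ is convex and everywhere subdifferentiable.
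\end{itemize}

We write $P_Cx$ for the point of a set $C$ nearest to $x$, whenever there is exactly one. Only the following
textbook facts are quoted \cite{BCbook}. Bounded sequences in $H$ have weakly convergent subsequences.
A nonempty closed convex set $C$ is weakly closed, $P_Cx$ exists for every $x\in H$, and
\begin{equation}\label{eq:proj}
\langle x-P_Cx,\,P_Cx-w\rangle\ge0\qquad\forall w\in C.
\end{equation}
If $g:H\to\mathbb R$ is convex and lower semicontinuous, then $g+\|\cdot-x\|^2$ has a unique minimizer on such
a set $C$. Subdifferentiable functions are lower semicontinuous, so the convex programs below have unique
solutions.

\begin{lemma}\label{lem:three}
Let $g$ be a real convex function on a convex set $C$, let $x\in H$, and let $v$ minimize
$\varphi=g+\|\cdot-x\|^2$ on $C$. Then $\varphi(v)+\|w-v\|^2\le\varphi(w)$ for all $w\in C$.
\end{lemma}
\begin{proof}
For $0<s<1$,
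\[
\varphi(v)\le\varphi((1-s)v+sw)\le(1-s)\varphi(v)+s\varphi(w)-s(1-s)\|w-v\|^2 .
\]
Subtract $(1-s)\varphi(v)$, divide by $s$ and let $s\to0$.
\end{proof}

\section{\bf Main results}\label{main}
We state the two algorithms together. Iteration $n$ processes the problems with indices in a nonempty set
$I_n\subset\{1,\dots,N\}$. We assume that, for some integer $M\ge1$,
\begin{equation}\label{eq:control}
I_n\cup\dots\cup I_{n+M-1}=\{1,\dots,N\}\quad\text{for infinitely many } n.
\end{equation}

\begin{algorithm}\label{alg}(Hybrid extragradient-cutting algorithm)\\
\textbf{Initialize.} Choose $x_0\in H$ and parameters with
\[
0<\lambda\le\lambda_n^i\le\mu<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},\qquad
0<\epsilon\le\gamma_n^i\le\frac12 .
\]
For $n=0,1,\dots$ perform the following steps.\\
\textbf{Step 1.} For each $i\in I_n$ compute
\begin{align*}
y_n^i&=\arg\min\big\{\lambda_n^if_i(x_n,w)+\tfrac12\|w-x_n\|^2:w\in K_i\big\},\\
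z_n^i&=\arg\min\big\{\lambda_n^if_i(y_n^i,w)+\tfrac12\|w-x_n\|^2:w\in K_i\big\}.
\end{align*}
\textbf{Step 2.} Set $x_{n+1}=P_{H_n\cap W_n}x_0$, where $H_n=\bigcap_{i\in I_n}H_n^i$ and
\begin{align*}
H_n^i&=\big\{w\in H:\langle z_n^i-x_n,w-x_n\rangle\ge\gamma_n^i\|z_n^i-x_n\|^2\big\},\\
W_n&=\big\{w\in H:\langle x_0-x_n,x_n-w\rangle\ge0\big\}.
\end{align*}
\end{algorithm}

The sets $H_n^i$ are those of \cite{H}, with the inner product expanded. The parallel method
\cite[Algorithm 3.1]{H} is the case $I_n=\{1,\dots,N\}$, $M=1$; its stopping test is treated in
Remark \ref{rem:Hieu}. The cyclic method \cite[Algorithm 3.9]{H} is the case $I_n=\{(n\bmod N)+1\}$, $M=N$.

The first of our two inequalities is the definition of $W_n$, rewritten with squares:
\begin{equation}\label{eq:W}
\|w-x_n\|^2\le\|w-x_0\|^2-\|x_n-x_0\|^2\qquad\forall w\in W_n .
\end{equation}
For the second, put $\delta=1-2\mu c_1>0$ and
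\[
D_n^i(w)=\|w-z_n^i\|^2-\|w-x_n\|^2=\|z_n^i-x_n\|^2-2\langle z_n^i-x_n,w-x_n\rangle .
\]

\begin{lemma}\label{lem:key}
If $x_n$ is defined and $i\in I_n$, then
\begin{equation}\label{eq:key}
D_n^i(w)+\delta\|y_n^i-x_n\|^2\le2\lambda_n^if_i(y_n^i,w)\qquad\forall w\in K_i .
\end{equation}
For $w\in F$ the right-hand side is at most $0$.
\end{lemma}
\begin{proof}
Write $x,y,z$ for $x_n,y_n^i,z_n^i$, and $h$ for $2\lambda_n^if_i$. Lemma \ref{lem:three} for $y$,
Lemma \ref{lem:three} for $z$, and (A2) with $2\lambda_n^ic_1\le1-\delta$ and $2\lambda_n^ic_2\le1$ give,
in turn,
\begin{align*}
h(x,y)+\|y-x\|^2+\|z-y\|^2&\le h(x,z)+\|z-x\|^2,\\
h(y,z)+\|z-x\|^2+\|w-z\|^2&\le h(y,w)+\|w-x\|^2,\\
h(x,z)-h(x,y)-h(y,z)&\le(1-\delta)\|y-x\|^2+\|z-y\|^2 .
\end{align*}
Their sum is \eqref{eq:key}. If $w\in F$, then $f_i(w,y)\ge0$, so $f_i(y,w)\le0$ by (A1).
\end{proof}

\begin{lemma}\label{lem:incl}
If $F\ne\emptyset$, then every $x_n$ is defined and $F\subset H_n\cap W_n$.
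\end{lemma}
\begin{proof}
Suppose that $x_n$ is defined and $F\subset W_n$, as is the case for $W_0=H$. By Lemma \ref{lem:key},
$D_n^i\le0$ on $F$, and since $\gamma_n^i\le\frac12$ this gives $F\subset H_n^i$ for $i\in I_n$. Thus the closed
convex set $H_n\cap W_n$ contains $F$. Hence $x_{n+1}$ is defined, and $F\subset W_{n+1}$ by \eqref{eq:proj}.
\end{proof}

Limits of quantities carrying both indices $n$ and $i$ are taken along those $n$ for which $i\in I_n$.

\begin{theorem}\label{thm}
Suppose that {\rm(A1)--(A4)} and \eqref{eq:control} hold and that $F\ne\emptyset$. Then $P_Fx_0$ exists, and
it is the strong limit of $\{x_n\}$ and of $\{y_n^i\}$ and $\{z_n^i\}$ for every $i$.
\end{theorem}
\begin{proof}
Let $u$ be any point of $F$. By Lemma \ref{lem:incl}, every point of $F$ may be used in \eqref{eq:W}.

\emph{Step 1. The steps tend to zero.} Taking $w=u$ and $w=x_{n+1}$ in \eqref{eq:W} shows that $\|x_n-x_0\|$
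is bounded and nondecreasing, with limit $r$ say, and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in H_n^i$, the
Cauchy--Schwarz inequality gives
\[
\epsilon\|z_n^i-x_n\|\le\|x_{n+1}-x_n\|\to0 .
\]
As $\{x_n\}$ is bounded, $D_n^i(w)\to0$ for each $w\in H$. Now \eqref{eq:key} with $w=u$ yields
$y_n^i-x_n\to0$.

\emph{Step 2. Some solution lies within distance $r$ of $x_0$.} Among the indices $n$ in \eqref{eq:control},
choose $n_k\to\infty$ such that $x_{n_k}$ converges weakly to a point $p$. Closed balls are weakly closed, so
$\|p-x_0\|\le r$. Fix $i$, and pick $m_k$ with $n_k\le m_k<n_k+M$ and $i\in I_{m_k}$. By Step 1,
$y_{m_k}^i-x_{n_k}\to0$. Hence $y_{m_k}^i\rightharpoonup p$ and $p\in K_i$. For $w\in K_i$, (A3) and
\eqref{eq:key} give
\[
f_i(p,w)=\lim_{k\to\infty}f_i(y_{m_k}^i,w)\ge-\lim_{k\to\infty}\frac{|D_{m_k}^i(w)|}{2\lambda}=0 .
\]
As $i$ was arbitrary, $p\in F$.

\emph{Step 3. Conclusion.} Taking $w=p$ in \eqref{eq:W}, we get
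\[
\|p-x_n\|^2\le r^2-\|x_n-x_0\|^2\to0 .
\]
So $x_n\to p$, and $y_n^i,z_n^i\to p$ by Step 1. In the limit, \eqref{eq:W} with $w=u$ becomes
$\|u-p\|^2+\|p-x_0\|^2\le\|u-x_0\|^2$. Since $u\in F$ was arbitrary, $p$ is the unique point of $F$ nearest
to $x_0$.
\end{proof}

\begin{remark}\label{rem:Hieu}
The parallel and cyclic choices of $I_n$ give Theorems 3.6 and 3.10 of \cite{H}. The parallel algorithm there
stops if $x_{n+1}=x_n$. In that event, continue it with the parameters of iteration $n$. All later iterations
repeat iteration $n$, so Theorem \ref{thm} gives $x_n=y_n^i=z_n^i=P_Fx_0$.
\end{remark}

\begin{remark}
Condition \eqref{eq:control} allows a problem to be ignored for arbitrarily long stretches. For example, let
$I_n=\{i_n\}$, with $i_n$ independent and uniformly distributed on $\{1,\dots,N\}$. Almost surely the block
$1,\dots,N$ occurs infinitely often, so the algorithm converges almost surely. Madariaga \cite{M} treats
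randomly activated Haugazeau methods, even for infinite families of operators, by probabilistic estimates.
\end{remark}

We finish with variational inequalities. The monotone case, for the parallel method, goes back to \cite{CGRS}.

\begin{corollary}\label{cor}
Let $f_i(x,y)=\langle A_ix,y-x\rangle$, where $A_i:H\to H$ is $L$-Lipschitz. Suppose that, for each $i$, either
$A_i$ is monotone, or $f_i$ satisfies {\rm(A1)} and $f_i(\cdot,w)$ is weakly sequentially upper semicontinuous
for every $w\in K_i$. If $F\ne\emptyset$ and \eqref{eq:control} holds, then the conclusion of
Theorem \ref{thm} holds for Algorithm \ref{alg} with $c_1=c_2=L/2$.
\end{corollary}
\begin{proof}
Conditions (A1) and (A4) are clear, and (A2) follows from
\[
f_i(x,z)-f_i(x,y)-f_i(y,z)=\langle A_ix-A_iy,z-y\rangle\le L\|x-y\|\,\|y-z\| .
\]
Condition (A3) was used only in Step 2. There the points $v_k=y_{m_k}^i$ satisfy $v_k\rightharpoonup p\in K_i$
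and $\liminf_kf_i(v_k,w)\ge0$ for all $w\in K_i$, and we must deduce $f_i(p,w)\ge0$. Upper semicontinuity
suffices for this. If $A_i$ is monotone, we use Minty's argument: for $w\in K_i$,
\[
\langle A_iw,w-p\rangle=\lim_k\langle A_iw,w-v_k\rangle\ge\liminf_kf_i(v_k,w)\ge0 .
\]
Replace $w$ by $p+s(w-p)$ with $0<s<1$, divide by $s$ and let $s\to0$.
\end{proof}

\begin{remark}
Corollaries 3.7 and 3.11 of \cite{H} are stated for all pseudomonotone Lipschitz operators, on the ground that
(A3) then holds automatically. This is not so in infinite dimensions: if $A_i$ is the identity and $\{e_k\}$
is orthonormal, then $e_k\rightharpoonup0$, but $f_i(e_k,0)=-1$ and $f_i(0,0)=0$. This is the reason for the
additional hypothesis in Corollary \ref{cor}. The two theorems of \cite{H} are not affected.
\end{remark}

\end{document}
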